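# Counting Classification Boundaries: Prevalence, Impure Data, & a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patrone et al. quantify uncertainty in class labels by training one classifier for each value of a prevalence or pseudoprevalence. They report that with finite data, many of the resulting boundaries coincide. We ask how many remain distinct. Given $s$ samples from each of two linearly independent populations, we prove that the expected number is $\mathcal O\big((H^2s_{\rm e})^{1/3}+H^5\big)$. Here $H$ is the logarithmic complexity of the boundary model, and $s_{\rm e}=s(\alpha_h-\alpha_l)(\delta_h-\delta_l)$ is the sample size discounted for impurity. The bound holds for all distributions, and the model need not be nested, smooth, or correctly specified. A construction shows that the leading term is sharp up to a constant for every pair of prevalences. For $m$ populations, the optimal exponent of $s$ is $(m-1)/3$, whereas lattice geometry gives $m(m-1)/(m+1)$. The proofs rest on an anti-concentration inequality that limits near ties between empirical risk minimizers. As a consequence, level sets trained in this way cannot converge faster than a cube-root rate, up to factors of $H$, however the model is chosen.

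## 1. Appeal to the Reader

A diagnostic test is more useful when it reports how likely its answer is to be right. References [1, 2] obtain this information from a family of classification boundaries, each of which is a level set of a relative probability. In theory the family is a continuum. A finite dataset supports only finitely many members, and their number limits the resolution of the uncertainty quantification (UQ).

Determining this number leads from diagnostics to convex geometry and discrete probability. We keep the language of diagnostics because it identifies the right parameters. No knowledge of serology is needed, and the proofs use only the two published concentration results stated in Sec. 3.

## 2. Introduction: Motivation and Key Questions

Reference [1] considers two impure training populations with prevalences $\alpha_l<\alpha_h$. Weighting their error rates by a pseudoprevalence $\delta$ and varying it over an interval $[\delta_l,\delta_h]$ recovers every optimal classifier of the pure problem. In both numerical examples of that work, many of the computed boundaries collapse onto each other, which the figure captions attribute to limited data. This suggests two questions:

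- **Q.I** How many distinct boundaries does one obtain by varying the weights?
- **Q.II** How does this number depend on the impurity of the training data?

Let $V$ denote the number in Q.I. It is also the number of vertices on the convex hull of the model's empirical receiver operating characteristic (ROC) points [3]. These vertices lie on an integer lattice, so that $V=\mathcal O(s^{2/3})$ for two populations [4] and $V=\mathcal O(s^{m(m-1)/(m+1)})$ for $m$ populations [5]. To our knowledge, these are the best available bounds for general boundary models, including the quadratic model of Ref. [1]. For cutoffs on a single scalar measurement, the problem reduces to isotonic regression. There the order $s^{2/3}$ is attained by worst-case data [6], while the order $s^{1/3}$ is known under regularity assumptions [7, 8].

Our goal is to show that random sampling alone enforces a cube-root law for every model. Theorem 5.3 answers both questions with the bound

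$$
\mathbf E V\le C\Big\{\big[H^2\,s\,(\alpha_h-\alpha_l)(\delta_h-\delta_l)\big]^{1/3}+H^5\Big\}.
$$

For a model of Vapnik–Chervonenkis (VC) dimension $d$, one has $H\le d\ln(s+1)$. Construction 5.4 shows that the leading term is sharp. Theorem 5.6 gives the optimal exponent for any number of populations.

The main obstacle is that successive optimal domains need not be nested, so there is no random walk whose convex hull could be studied. We use a monotonicity property instead: an optimal classifier stays optimal when a sample that it gets wrong is exchanged for one that it gets right. This implies that few vertices are nearly tied with a distant competitor. Convexity, however, forces many such ties when $V$ is large.

Our analysis concerns exact minimization of the empirical error at each weight separately. The figures of Ref. [1] also impose constraints that couple the boundaries, and we return to this distinction in Sec. 6.2.

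Section 3 fixes the setting. Section 4 bounds the frequency of near ties, and Sec. 5 uses this to count boundaries. Section 6 compares our results with earlier work.

## 3. Mathematical Setting

### 3.1. Notation

- $P$ and $N$ are the probability density functions (PDFs) of positive and negative samples on a measurement space $\Gamma$. The measure of a set $D$ under a PDF $Q$ is $Q_D$.
- The subscripts $l$ and $h$ refer to the populations with low and high prevalence.
- Bold letters are vectors, $\|\cdot\|$ is the Euclidean norm, and $\mathbb I$ is an indicator. We write $\mathbf E[Y;A]$ for $\mathbf E[Y\,\mathbb I(A)]$.
- The positive constants $c$ and $C$ depend only on the number $m$ of populations and may change between lines. Numbered constants are fixed.

### 3.2. Key Assumptions

We observe $s\ge3$ samples from each of $m\ge2$ PDFs $Q_1,\dots,Q_m$, and all samples are independent. The boundary model does not depend on the data. To avoid questions of measurability, we take it to be countable, e.g. by using polynomials with rational coefficients.

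### 3.3. Background Theory

**Definition 3.1 (Boundary Model).** A **boundary model** $\mathcal U$ is an enumerated collection of measurable partitions $U=\{D_1,\dots,D_m\}$ of $\Gamma$. Let $\Pi(n)$ be the largest number of labelings that it induces on $n$ points. Its **complexity** is
$$
H=\max\{\ln s,\ \ln\Pi(s)\}.
$$

Splitting the points into groups shows that $\Pi(ks)\le e^{kH}$ for every positive integer $k$. For binary models of VC dimension $d\ge1$, Sauer's lemma gives $H\le d\ln(s+1)$. Quadratic boundaries in the plane have $d=6$.

**Definition 3.2 (Vertices).** Let $x_j(U)$ be the number of samples from population $j$ that lie outside $D_j$. For a vector $\mathbf w$ of positive weights, the weighted empirical error is $\langle\mathbf w,\mathbf x(U)\rangle/s$. We say that $\mathbf w$ **exposes** the error vector $\mathbf x$ if
$$
\langle\mathbf w,\mathbf x\rangle<\langle\mathbf w,\mathbf x'\rangle
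$$
for every other error vector $\mathbf x'$ of the model. An error vector exposed by some $\mathbf w$ is a **vertex**, and $V$ is the number of vertices. The first $U$ with $\mathbf x(U)=\mathbf x$ **represents** $\mathbf x$.

Thus $V$ counts the classifiers returned by exact minimization with a fixed rule for ties, ignoring weights on finitely many hyperplanes.

In the binary setting, $Q_j=\alpha_jP+(1-\alpha_j)N$ for $j\in\{l,h\}$, where $0\le\alpha_l<\alpha_h\le1$, and $\mathbf w=(1-\delta,\delta)$. Reference [1] gives an increasing bijection $q\mapsto\delta(q)$ from test prevalences $q\in[0,1]$ onto the interval with endpoints
$$
\delta_l=\frac{\alpha_l}{\alpha_l+\alpha_h},\qquad \delta_h=\frac{1-\alpha_l}{2-\alpha_l-\alpha_h}.
$$
Under this map, the pure and impure expected errors have the same minimizers. See Ref. [9] for an earlier form of this correspondence.

**Definition 3.3 (Effective Sample Size).** Let $\Delta=\alpha_h-\alpha_l$, $\sigma=\alpha_l+\alpha_h$, and $W=\delta_h-\delta_l$. The **effective sample size** is
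$$
s_{\rm e}=s\Delta W=\frac{s\Delta^2}{\sigma(2-\sigma)}.
$$

One has $s_{\rm e}\le s$, with equality only for pure populations.

We use two published results.

**Lemma 3.4 (Hoeffding [10]).** If $\boldsymbol\zeta$ has independent uniform $\pm1$ entries and $\|\mathbf v\|\le1$, then $\Pr[|\langle\mathbf v,\boldsymbol\zeta\rangle|>t]\le2e^{-t^2/2}$. If $X$ is a uniformly random half of a finite set and $Z$ is a fixed subset, then
$$
\Pr\Big[\big||X\cap Z|-|Z|/2\big|>t\sqrt{|Z|}\Big]\le2e^{-2t^2}.
$$

**Lemma 3.5 (Relative Deviations [11, Sec. 5.1]).** Let $\tilde Q$ be the empirical measure of $s$ independent samples from $Q$. For $0<\eta<1$, set $\varepsilon=s^{-1}\ln[4\Pi(2s)/\eta]$. Each of the inequalities
$$
Q_D-\tilde Q_D\le2\sqrt{\varepsilon Q_D},\qquad \tilde Q_D-Q_D\le2\sqrt{\varepsilon\tilde Q_D}
$$
holds with probability at least $1-\eta$, simultaneously for all domains $D=D_h$ of a binary model.

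## 4. Near Ties Between Classifiers

### 4.1. Favorable Events

We may generate the data by drawing $2s$ samples from each population and retaining a uniformly random half. Fix a population $j$. In this subsection we condition on all of the doubled samples and on the retained halves of the other populations. The only remaining randomness is the retained half $X$ of the doubled sample $S$ of population $j$.

It suffices to keep the first classifier that produces each labeling of the $2ms$ points, and there are at most $e^{2mH}$ of these. Let $T_U\subset S$ be the set that $U$ misclassifies, so that $x_j(U)=|X\cap T_U|$. Let $\mathcal T$ be the collection of these sets. For $Z\subset S$, define
$$
z(Z)=|X\cap Z|-|Z|/2 .
$$

Let $\mathcal G$ be the event that $|z(Z)|\le C_0\sqrt{H|Z|}$ for every $Z$ of the form $T$, $S\setminus T$, or $T'\setminus T$, where $T,T'\in\mathcal T$. By Lemma 3.4 and a union bound, we can choose $C_0$ so that
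$$
\Pr[\mathcal G^c]\le(s+1)^{-m-1}. \tag{4.1}
$$

**Definition 4.1 (Favorable Events and Critical Sets).** Fix $T\in\mathcal T$ and $L\ge1$. Put
$$
n_0=\min\{|T|,|S\setminus T|\},\qquad \ell_0=c_0n_0/H,
$$
where $c_0\le1/2$ is chosen below. An **exchange** replaces one point of $X$ by one point of $S\setminus X$. An event $A$ is **favorable** if it is preserved by every exchange that removes a point of $T$ and adds a point outside $T$.

For $T'\in\mathcal T$, write $\Lambda=T\triangle T'$. We call $T'$ **admissible** if
$$
|\Lambda|\ge L\qquad\text{and}\qquad \big||T'|-|T|\big|\le(\ell_0+|\Lambda|)/4 .
$$
An admissible $T'$ is **critical** at $X\in A$ if:

- (i) $z(T')-z(T)\ge-\sqrt L$ at every point of $A$;
- (ii) every exchange that lowers $z(T')-z(T)$ takes $X$ out of $A$.

**Lemma 4.2 (Anti-Concentration on Favorable Events).** There are constants $c_0$ and $C_1$ such that whenever $C_1H^2\le L\le\ell_0$ and $A$ is favorable,
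$$
\Pr\big[X\in A\cap\mathcal G\text{ and some }T'\text{ is critical at }X\big]\le\frac{CH}{\sqrt L}\Pr[A]+e^{-(2m+1)H}.
$$

*Proof.* We may assume that $\Pr[A]\ge e^{-(2m+1)H}$. Write $\Pr_A$ and $\mathbf E_A$ for conditioning on $A$. Let $F$ be the event in the statement. On $F$, select one critical $T'$, with associated set $\Lambda$.

Set $\zeta_i=1$ if $i\in X\triangle T$ and $\zeta_i=-1$ otherwise. Then
$$
2[z(T')-z(T)]=\sum_{i\in\Lambda}\zeta_i .
$$
At least a fraction $1/(2s+1)$ of all subsets of $S$ have size $s$. Hence the law of $\boldsymbol\zeta$ under $\Pr_A$ has density at most $e^{CH}$ with respect to independent signs. Lemma 3.4, a union bound, and integration of the tail give
$$
\mathbf E_A\max_{\mathbf v}|\langle\mathbf v,\boldsymbol\zeta\rangle|\le C\sqrt H \tag{4.2}
$$
for any fixed collection of at most $e^{2mH}$ vectors of norm at most one. In particular, $\boldsymbol\pi=\mathbf E_A\boldsymbol\zeta$ satisfies $\|\boldsymbol\pi\|\le C\sqrt H$. Put
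$$
\eta=\sqrt{H/n_0}=\sqrt{c_0/\ell_0}.
$$

*Step 1: critical points are biased.* Let $O_i$ be whichever of $T$ and $S\setminus T$ does not contain $i$. For $k\in O_i$, changing $(\zeta_i,\zeta_k)$ from $(-1,-1)$ to $(1,1)$ is an exchange that preserves $A$. This map is injective, so
$$
\pi_i+\pi_k=2\Pr\nolimits_A[\zeta_i=\zeta_k=1,\text{ and reversing both signs leaves }A].
$$
For any event $F'\subset F$, define $v_i=\Pr_A[F',\,i\in\Lambda,\,\zeta_i=1]$. If $i\in\Lambda$ and $\zeta_i=\zeta_k=1$, then reversing both signs leaves $A$ by (ii). On $\mathcal G$, at least a quarter of the signs in $O_i$ are positive, provided $C_1$ is large. Averaging over $k\in O_i$ therefore yields
$$
v_i\le2\pi_i+2\|\boldsymbol\pi\|/\sqrt{n_0}\le2\pi_i+C\eta . \tag{4.3}
$$

*Step 2: a lower bound on the total bias.* Consider a fixed admissible set satisfying (i), with $n=|\Lambda|\le\ell_0$. We claim that
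$$
\sum_{i\in\Lambda}\pi_i\ge c\sqrt n . \tag{4.4}
$$
Let $Y$ count the positive signs in $\Lambda$. Put $p_y=\Pr_A[Y=y]$ and
$$
\psi_y=(y+1)p_{y+1}-(n-y)p_y,\qquad 0\le y<n .
$$
Then $\sum_y\psi_y=\mathbf E_A[2Y-n]=\sum_{i\in\Lambda}\pi_i$.

For $i\in\Lambda$ and $k\in O_i\setminus\Lambda$, the injection in Step 1 gives
$$
\Pr\nolimits_A[Y=y,\ \zeta_i=\zeta_k=-1]\le\Pr\nolimits_A[Y=y+1,\ \zeta_i=\zeta_k=1].
$$
Let $\bar\zeta_i$ be the average sign on $O_i\setminus\Lambda$. Averaging over $k$, we find
$$
\mathbf E_A[1-\bar\zeta_i;\ Y=y,\ \zeta_i=-1]\le\mathbf E_A[1+\bar\zeta_i;\ Y=y+1,\ \zeta_i=1].
$$
Summing over $i$ shows that the negative parts of the $\psi_y$ have total at most $\sum_{i\in\Lambda}\mathbf E_A|\bar\zeta_i|$. Since $|O_i\setminus\Lambda|\ge n_0/2$, Eq. (4.2) bounds this total by $Cn\eta\le C\sqrt{c_0n}$. Thus
$$
\sum_y|\psi_y|\le\sum_{i\in\Lambda}\pi_i+C\sqrt{c_0n}. \tag{4.5}
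$$

Now let $Y_0$ be binomial with parameters $n$ and $1/2$. Put $\beta_y=\Pr[Y_0=y]$ and $f_y=p_y/\beta_y$. The identity $(y+1)\beta_{y+1}=(n-y)\beta_y$ implies
$$
\psi_y=(n-y)\beta_y(f_{y+1}-f_y),\qquad (n-y)\beta_y=\mathbf E[2Y_0-n;\ Y_0>y].
$$
By (i), $f_y=0$ for $y<n/2-\sqrt n$. This range includes $y=0$, because $n\ge C_1$ is large. Summation by parts gives
$$
1=\sum_y(f_{y+1}-f_y)\Pr[Y_0>y]=\sum_{y\ge n/2-\sqrt n-1}\frac{\psi_y}{\mathbf E[2Y_0-n\mid Y_0>y]} .
$$
The denominator increases with $y$. By the central limit theorem, it is at least $c\sqrt n$ at the smallest index. Hence $\sum_y|\psi_y|\ge c\sqrt n$. None of these constants depends on $c_0$, so choosing $c_0$ small in Eq. (4.5) proves Eq. (4.4).

*Step 3: small critical sets.* Take $F'=F\cap\{|\Lambda|\le\ell_0\}$ and $\Sigma=\mathbf E_A[\sqrt{|\Lambda|};F']$. Then $\sum_iv_i\le\sqrt{\ell_0}\,\Sigma$. Multiplying Eq. (4.3) by $v_i$ and summing gives
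$$
\|\mathbf v\|^2\le2\|\mathbf v\|\,\|\boldsymbol\pi\|+C\Sigma,\qquad\text{so that}\qquad\|\mathbf v\|\le C(\sqrt H+\sqrt\Sigma).
$$
On the other hand,
$$
2\langle\mathbf v,\boldsymbol\pi\rangle=\mathbf E_A\Big[\sum_{i\in\Lambda}\pi_i+\sum_{i\in\Lambda}\pi_i\zeta_i;\ F'\Big]\ge c\Sigma-CH .
$$
Here we used Eq. (4.4) for the first sum. For the second, we applied Eq. (4.2) to the restrictions of $\boldsymbol\pi$ to the possible sets $\Lambda$.

It follows that $c\Sigma\le CH+C\sqrt{H\Sigma}$, and hence $\Sigma\le CH$. Since $|\Lambda|\ge L$, we obtain $\Pr_A[F']\le CH/\sqrt L$.

*Step 4: large critical sets.* Take $F'=F\cap\{|\Lambda|>\ell_0\}$. By admissibility, each of $T'\setminus T$ and $T\setminus T'$ has at least $\ell_0/4$ points. On $\mathcal G$, at least a quarter of the signs in each are positive. Summing Eq. (4.3) over the smaller of $T$ and $S\setminus T$ gives
$$
\frac{\ell_0}{16}\Pr\nolimits_A[F']\le2\sqrt{n_0}\,\|\boldsymbol\pi\|+C\eta n_0\le CH\sqrt{\ell_0}.
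$$
As $L\le\ell_0$, we again find $\Pr_A[F']\le CH/\sqrt L$. ∎

**Key Remark 4.3.** The main term in Lemma 4.2 is proportional to $\Pr[A]$. Any given classifier may be very unlikely to be optimal, so an absolute bound would be useless once summed over the model. A relative bound sums to a fraction of the number of vertices.

### 4.2. Fragile Vertices

Partition $\{0,\dots,s\}$ into intervals, called **bands**, such that any $a$ and $a'$ in the same band satisfy
$$
|a-a'|\le\frac{c_0\min\{a,s-a\}}{8H}. \tag{4.6}
$$
Geometrically growing intervals from each end achieve this with at most $CH\ln s\le CH^2$ bands.

A **window** $I$ is a box of weight vectors in which one coordinate equals one. The others range over nondegenerate intervals bounded away from zero and infinity. Let $\mathcal V_I$ be the set of vertices exposed by weights in $I$. This set is never empty.

**Definition 4.4 (Fragility).** Fix a population $j$ and a window $I$, and define
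$$
g(U,U')=\sup_{\mathbf w\in I}\frac{\langle\mathbf w,\mathbf x(U')-\mathbf x(U)\rangle}{w_j}.
$$
Let $U$ and $U'$ represent the vertices $\mathbf x$ and $\mathbf x'$. We call $\mathbf x$ **luckier** than $\mathbf x'$ if $z(T_U)\le z(T_{U'})$. A vertex $\mathbf x\in\mathcal V_I$ is **$(L,\gamma)$-fragile** if it is luckier than some vertex $\mathbf x'$ for which:

- $x_j$ and $x_j'$ lie in the same band;
- $|x_j-x_j'|\ge L$;
- $g(U,U')\le\gamma$.

We do not require that $\mathbf x'\in\mathcal V_I$. Of any two vertices, at least one is luckier than the other.

**Proposition 4.5 (Isolation of Vertices).** For every population $j$, window $I$, $L\ge1$, and $\gamma\ge0$, the expected number of $(L,\gamma)$-fragile vertices is at most
$$
\frac{CH(1+\gamma)}{\sqrt L}\;\mathbf E|\mathcal V_I| .
$$

*Proof.* The claim is trivial unless $C_1H^2\le L\le s$ and $\gamma\le\sqrt L$. Condition as in Sec. 4.1, fix $U$, and set $T=T_U$. Since $n_0\ge\min\{x_j,s-x_j\}$, Eq. (4.6) shows that $U$ can represent a fragile vertex only if $L\le\ell_0$. Assume this holds.

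We can write
$$
g(U,U')=z(T_{U'})-z(T)+\bar g(U,U'),
$$
where $\bar g$ does not depend on $X$. Let $\mathcal R$ consist of those $U'$ for which $T_{U'}$ is admissible and $\bar g(U,U')\le\sqrt L$. This collection does not depend on $X$.

Let $A_0$ be the event that $U$ represents a vertex in $\mathcal V_I$. On this event, $g(U,U')\ge0$ for every $U'$. For integers $k\ge1$, put
$$
A_k=A_0\cap\{g(U,U')\ge k\text{ for all }U'\in\mathcal R\}.
$$

Each $A_k$ is favorable. Indeed, an exchange that removes a point of $T$ and adds one outside $T$ lowers $x_j(U)$ by one and lowers each $x_j(U')$ by at most one. Thus no $g(U,U')$ decreases. At an exposing weight, strictly worse classifiers remain strictly worse. Those that shared the error vector of $U$ either still share it or become strictly worse.

On $A_k\setminus A_{k+1}$, some $U'\in\mathcal R$ satisfies $k\le g(U,U')<k+1$. The set $T_{U'}$ is then critical for $A_k$. Condition (i) holds because $g\ge0$ and $\bar g\le\sqrt L$. Condition (ii) holds because $g$ changes by integer amounts.

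Finally, suppose that $\mathcal G$ holds and that $U$ represents a fragile vertex, with witness $U'$. Then $\bar g\le g\le\sqrt L$ and $|\Lambda|\ge L$. Moreover,
$$
\big||T_{U'}|-|T|\big|\le2|x_j'-x_j|+C\sqrt{H|\Lambda|}\le(\ell_0+|\Lambda|)/4
$$
for large $C_1$. Hence $U'\in\mathcal R$, and $X\in A_k\setminus A_{k+1}$ for some $0\le k\le\gamma$. By Lemma 4.2, the probability of this situation is at most
$$
(1+\gamma)\big(CHL^{-1/2}\Pr[A_0]+e^{-(2m+1)H}\big).
$$
Now sum over $U$. The probabilities $\Pr[A_0]$ sum to $\mathbf E|\mathcal V_I|\ge1$, and the exponential terms sum to at most $1/s\le L^{-1/2}$. Since $V\le(s+1)^m$, Eq. (4.1) shows that $\mathcal G^c$ contributes at most $1/s$. Averaging over the conditioning completes the proof. ∎

## 5. The Number of Boundaries

### 5.1. Two Linearly Independent Populations

In this subsection we assume that the model contains the two constant classifiers. Let $a=x_l$ and $b=s-x_h$ be the numbers of low and high samples in $D_h$. With $t=\delta/(1-\delta)$, training minimizes $a-tb$.

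As $t$ increases, the minimizer passes through the vertices in order of increasing $a$ and $b$. Consecutive vertices form an **edge** $e$, with positive integer increments $(a_e,b_e)$ and **slope** $t_e=a_e/b_e$. There are $V-1$ edges, and their slopes are distinct.

Call an edge **crossing** if its endpoints lie in different bands for either population. At most $CH^2$ edges are crossing. Let $K=\lceil C_2H^2\rceil$, where $C_2$ is a sufficiently large constant.

**Lemma 5.1 (Edges in a Range of Slopes).** Let $J=(\lambda,(1+u)\lambda]$ with $\lambda>0$ and $0<u\le1$. Let $M_J$ count the edges with slope in $J$, and let $M_J^\times$ count the crossing edges among them. Suppose that $\mathbf E\sum_{t_e\in J}a_e\le R$, and put $\Phi=H+(H^2u^2R)^{1/3}$. Among edges with slope in $J$:

- (a) the expected number that are non-crossing and have $a_e\ge K$ is at most $\frac18\mathbf EM_J+C\Phi$;
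- (b) for any $\ell\ge1$, the expected number that are non-crossing and have $K\le b_e\le\ell$ is at most $\frac18\mathbf EM_J+CH\sqrt\ell$;
- (c) the total satisfies $\mathbf EM_J\le CK(\Phi+\mathbf EM_J^\times)$.

*Proof.* Given $\ell\ge1$, let $\tau=c/(H\sqrt\ell)$. Cut $J$ into $n=\lceil u/\tau\rceil$ equal intervals, and regard their interiors as windows of weights $(1,t)$. At most $n$ edges have a slope at an endpoint, and
$$
M_J\le\sum_I|\mathcal V_I|\le M_J+n .
$$

The chord between two vertices of $\mathcal V_I$ has slope in $I$. Consequently, in either direction, $g\le\tau|a-a'|$ for population $l$ and $g\le\tau|b-b'|$ for population $h$.

Consider population $l$. Discard from $\mathcal V_I$ every vertex that is $(L,2\tau L)$-fragile for some $L=2^iK\le\ell$, where $i\ge0$. By Proposition 4.5, the expected number discarded is at most
$$
CH(K^{-1/2}+\tau\sqrt\ell)\,\mathbf E|\mathcal V_I|\le\tfrac1{16}\mathbf E|\mathcal V_I|,
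$$
once $C_2$ is large and $c$ is small. No two remaining vertices in the same band satisfy $K\le|a-a'|\le\ell$, since the luckier one would have been discarded.

Each vertex lies on at most two edges. Thus the expected number of non-crossing edges with $K\le a_e\le\ell$ is at most $\frac18\mathbf EM_J+2n$. The same argument for population $h$ proves (b).

For (a), note that the expected number of edges with $a_e>\ell$ is at most $R/\ell$. The choice $\ell=\max\{1,(R/(uH))^{2/3}\}$ makes $n+R/\ell\le C\Phi$.

For (c), keep this $\ell$. Group the vertices in each window by band and by consecutive intervals of length $\ell$ in $a$. The expected total number of groups is at most $n+R/\ell+\mathbf EM_J^\times$. Each group contains at most $K$ remaining vertices, because their values of $a$ are distinct integers differing by less than $K$. ∎

Impurity enters only through the next estimate.

**Lemma 5.2 (Total Length of Edges).** For $0<u\le1/2$,
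$$
\mathbf E\sum_{t_e\le1-u}b_e\le C\Big[\frac H{u^2}+\frac{s\Delta}u\,\mathbb I(u<8W)\Big].
$$

*Proof.* If the sum is nonempty, let $(a,b)$ be the upper endpoint of its last edge, and let $D$ be the corresponding domain. The sum is at most $b$. Comparison with the empty domain gives $a\le(1-u)b$.

By Lemma 3.5, outside an event of probability $1/s$, both $|a-sQ_{l,D}|$ and $|b-sQ_{h,D}|$ are at most $C(\sqrt{Hb}+H)$. The exceptional event contributes at most one to the expectation. Outside it,
$$
ub\le b-a\le s(Q_{h,D}-Q_{l,D})+C(\sqrt{Hb}+H).
$$
Since $\alpha_hP_D\le Q_{h,D}$ and $W\ge\Delta/(4\alpha_h)$, we have
$$
Q_{h,D}-Q_{l,D}=\Delta(P_D-N_D)\le\min\{\Delta,\,4WQ_{h,D}\}.
$$
The first bound gives $b\le C(H/u^2+s\Delta/u)$. When $u\ge8W$, the second gives $ub/2\le C(\sqrt{Hb}+H)$, so that $b\le CH/u^2$. ∎

**Theorem 5.3 (Cube-Root Law for Impure Data).** There is an absolute constant $C$ such that, for all $P$ and $N$, all $0\le\alpha_l<\alpha_h\le1$, and every binary model containing the constant classifiers,
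$$
\mathbf EV\le C\big[(H^2s_{\rm e})^{1/3}+H^5\big].
$$

*Proof.* Interchanging the populations and the classes inverts all slopes and preserves $s_{\rm e}$. It therefore suffices to bound the number $M$ of edges with slope at most one. Put $\Phi_0=H+(H^2s_{\rm e})^{1/3}$.

All slopes are at least $1/s$. We cover those at most one with $\mathcal O(\ln s)$ disjoint intervals:

- central intervals $(1-u,1-u/2]$, for those $u=1/2,1/4,\dots$ that exceed $s^{-1/2}$;
- a final central interval $(1-u,1]$, where $u\le s^{-1/2}$ is the next value in this sequence;
- outer intervals $J_k=(2^{-k-1},2^{-k}]$ for $k\ge1$.

*Edges with $a_e\ge K$.* A central interval has relative width at most $2u$. By Lemma 5.2, we may take
$$
u^2R\le C\big[H+us\Delta\,\mathbb I(u<16W)\big].
$$
On the final interval, this follows from $R\le s$. The cube roots of the second term sum geometrically to at most $Cs_{\rm e}^{1/3}$.

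On $J_k$ we have $a_e\le2^{-k}b_e$. Lemma 5.2 with $u=1/2$ then allows $R=C2^{-k}(H+s_{\rm e})$, since $s\Delta\le16s_{\rm e}$ whenever the indicator is nonzero. Thus
$$
\Phi\le H+C2^{-k/3}\Phi_0\qquad\text{on }J_k. \tag{5.1}
$$
Summing Lemma 5.1(a) over all intervals and adding the crossing edges gives a contribution of at most $\frac18\mathbf EM+C(\Phi_0+H^2)$.

*Non-crossing edges with $a_e<K$.* At most $2K^2$ of these have $b_e\le2K$, because their slopes are distinct. This accounts for all such edges in the central intervals.

In $J_k$, the others have $K\le b_e\le2^{k+1}K$. Lemma 5.1(b) bounds their expected number by
$$
\tfrac18\mathbf EM_{J_k}+CK2^{k/2}.
$$
Alternatively, Lemma 5.1(c) and Eq. (5.1) bound it by
$$
CK\big(H+2^{-k/3}\Phi_0+\mathbf EM_{J_k}^\times\big).
$$
Use the first estimate when $2^k\le\Phi_0^{6/5}$ and the second otherwise. The total is at most $\frac18\mathbf EM+CK(\Phi_0^{3/5}+H^2)$.

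Combining these contributions gives
$$
\mathbf EM\le\tfrac14\mathbf EM+C\big(\Phi_0+H^2\Phi_0^{3/5}+H^4\big).
$$
The theorem follows because $H^2\Phi_0^{3/5}=(H^5)^{2/5}\Phi_0^{3/5}\le H^5+\Phi_0$. ∎

### 5.2. Sharpness of the Bound

**Construction 5.4 (A Model with Many Boundaries).** Fix $\alpha_l<\alpha_h$ and an integer $d\ge1$, and suppose that $s_{\rm e}\ge Cd^4$. We construct $P$, $N$, and a model of VC dimension $d$ with at most $s2^d$ members, including the constant classifiers, for which
$$
\mathbf EV\ge c\,(d^2s_{\rm e})^{1/3}.
$$

By symmetry, assume that $\sigma\le1$, so that $s_{\rm e}\le s\Delta^2/\sigma\le s\sigma$. Let $n\ge3$ be the largest odd integer not exceeding $c_1(s_{\rm e}/d)^{1/3}$, where $c_1$ is small. Let $\Gamma$ consist of $n$ *stages*, each made of $d$ disjoint unit intervals called *blocks*, together with one remainder interval.

Put $\xi_k=(n-k)/(2n)$. Give each block of stage $k$ the uniformly distributed masses
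$$
N_{\rm block}=\frac{\sigma(1-\xi_k)}{2nd},\qquad P_{\rm block}=N_{\rm block}+\frac{\xi_k}{nd}.
$$
Both totals are less than one, and we place the unused mass on the remainder.

Each block has expected sample count $\nu=s\sigma/(nd)$. The fraction of this count due to the low population is
$$
\theta_k=\frac12-\frac{\Delta\xi_k}{2\sigma}\in\Big[\frac14,\frac12\Big].
$$
On the remainder, the corresponding fraction is at least $1/2$. The $\theta_k$ increase in steps of $\kappa=\Delta/(4\sigma n)$, and our choices imply
$$
\nu\kappa^2\ge\frac1{16c_1^3},\qquad \nu\ge\frac{d^2}{c_1}. \tag{5.2}
$$

For even $k$ with $2\le k<n$, a domain of *type $k$* consists of all stages before $k$ and any selection of blocks from stage $k$. The model consists of these domains, the empty set (type $0$), and $\Gamma$. It has at most $n2^d$ members. The blocks of an even stage are shattered, whereas no domain contains a point of a later stage without all earlier stages. Hence the VC dimension is $d$.

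Training maximizes the score $\delta b-(1-\delta)a$. On a block of stage $k$, this score has mean $\nu(\delta-\theta_k)$ and variance at most $\nu$. Fix an even $k\ge2$, and let $I_k=\{\delta:|\delta-\theta_k|<\kappa/2\}$. We first show that with high probability, all maximizers have type $k$ throughout $I_k$.

Compare a domain of type $k\pm i$, where $i\ge2$, with the largest or smallest domain of type $k$, respectively. They differ by $i-1$ whole stages and part of one more. For all $\delta\in I_k$, the mean score of the former is lower by at least $d\nu\kappa(i-1)^2/2$.

The fluctuation of this difference is bounded, uniformly over domains and $\delta$, by the sum of the absolute deviations of all block counts in these $i$ stages. That sum has second moment at most $2i^2d^2\nu$. The probability that any such domain is optimal somewhere in $I_k$ is therefore at most
$$
2\sum_{i\ge2}\frac{8i^2}{(i-1)^4\nu\kappa^2}\le\frac C{\nu\kappa^2}.
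$$

It remains to exclude $\Gamma$. Its difference from the largest domain of type $k$ has expected count $\nu'\ge\nu$. The score of this difference increases with $\delta$. At the right endpoint of $I_k$, it has mean at most $-\nu'\kappa/2$ and variance at most $\nu'$. It is therefore negative throughout $I_k$, except with probability $4/(\nu\kappa^2)$.

When all maximizers have type $k$, each nonempty block of that stage enters as $\delta$ passes its ratio $a/(a+b)$. By Chebyshev's inequality, a given block has its ratio in $I_k$, except with probability $8/(\nu\kappa^2)$.

To compare this block with a second one, condition on both high counts and on the sum $Y$ of the low counts. The first low count is then binomial with parameters $Y$ and $1/2$. If the first high count is positive, at most one value makes the ratios equal. A coincidence in $I_k$ thus has probability at most
$$
\mathbf E(Y+1)^{-1/2}\le(\mathbf EY)^{-1/2}\le C/\sqrt\nu,
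$$
where we used that $Y$ is binomial.

By Eq. (5.2), each block of an even stage therefore produces its own edge, except with probability
$$
C/(\nu\kappa^2)+Cd/\sqrt\nu\le C\sqrt{c_1}. \tag{5.3}
$$
There are $d(n-1)/2$ such blocks, and choosing $c_1$ small gives the claim. Q.E.F.

**Key Remark 5.5.** If $d\ge\ln s$, this construction has $H\le2d$. Suppose also that $s_{\rm e}\ge Cd^{13}$. Then the supremum of $\mathbf EV$ over the distributions and models in Theorem 5.3 with $H\le2d$ is of exact order $(d^2s_{\rm e})^{1/3}$. The constants are uniform in the prevalences. In this regime, $s$ impure samples resolve as many boundaries as $s_{\rm e}$ pure ones.

### 5.3. More Than Two Populations

For pure populations, the normalized weights in Definition 3.2 are the class prevalences of a test population. The next result counts the classifiers obtained as these vary over the whole simplex.

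**Theorem 5.6 (Multiclass Cube-Root Law).** For arbitrary $Q_1,\dots,Q_m$ and every boundary model,
$$
\mathbf EV\le C\,(H^{19}s)^{(m-1)/3}.
$$
Conversely, for all sufficiently large $s$, there are populations and a model with $H\le C\ln s$ for which $\mathbf EV\ge c\,s^{(m-1)/3}$.

*Proof.* For a vertex $\mathbf x$, consider the polyhedron defined by $w_i\ge1$ for all $i$ and $\langle\mathbf w,\mathbf x'-\mathbf x\rangle\ge1$ for all other error vectors $\mathbf x'$. It is nonempty and has an extreme point. By Cramer's rule, the entries of that point are at most $m!\,s^m$.

After normalizing $w_m=1$, we therefore need only consider $\mathcal O(H^{m-1})$ boxes of the form
$$
w_i=\mu_iu_i,\qquad 1\le u_i\le2,\qquad i<m,
$$
where the $\mu_i$ are powers of two. Fix one such box. With $c$ small and $C$ large, put
$$
K=\lceil CH^2\rceil,\qquad \varepsilon=c/H^2,\qquad n=\lceil(s/\varepsilon^2)^{1/3}\rceil,\qquad \ell=\Big(\frac{\varepsilon n}{3m}\Big)^2 .
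$$
Cut the box into closed windows of side $1/n$ in the coordinates $u_i$. We count all pairs $(I,\mathbf x)$ with $\mathbf x\in\mathcal V_I$.

Discard a pair if $\mathbf x$ is $(L,\varepsilon\sqrt{2L})$-fragile for some $j<m$ and some $L=2^iK\le s$. By Proposition 4.5, this removes at most a fraction $CH(K^{-1/2}+\varepsilon\ln s)\le1/2$ of the expected count.

For each remaining pair, choose an exposing weight $\mathbf w\in I$. Assign the pair a label that records, for every $i<m$,
$$
\lfloor nu_i-x_i/\ell\rfloor,\qquad\text{the band of }x_i,\qquad x_i\bmod K .
$$
The number of labels is at most
$$
\big[C(n+s/\ell)H^2K\big]^{m-1}\le C(H^{16}s)^{(m-1)/3}.
$$

Suppose that two remaining pairs $(I,\mathbf x)$ and $(I',\mathbf x')$ share a label. For $i<m$, set $y_i=(x_i'-x_i)/\ell$ and $v_i=n(u_i'-u_i)$. Then $|v_i-y_i|\le1$. Optimality gives $\langle\mathbf w'-\mathbf w,\mathbf x'-\mathbf x\rangle\le0$, that is, $\sum_i\mu_iv_iy_i\le0$. It follows that
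$$
\sum_i\mu_iy_i^2\le\sum_i\mu_i|y_i|\le\sum_i\mu_i|y_i|^{1/2}. \tag{5.4}
$$
The second inequality follows from the first by Hölder's inequality, since $|y|=(y^2)^{1/3}(|y|^{1/2})^{2/3}$.

Assume that $\mathbf y\ne0$, and let $j$ maximize $\mu_j|y_j|^{1/2}$. The residues agree, so $|x_j'-x_j|\ge K$. By symmetry, suppose that $\mathbf x$ is luckier for population $j$. For any $\mathbf w''\in I$, Eq. (5.4) gives
$$
\begin{aligned}
\langle\mathbf w'',\mathbf x'-\mathbf x\rangle
&\le\langle\mathbf w''-\mathbf w',\mathbf x'-\mathbf x\rangle
\le\frac\ell n\sum_i\mu_i(|y_i|+2)|y_i|\\
&\le\frac{3m\ell}n\,\mu_j|y_j|^{1/2}
=\varepsilon\mu_j|x_j'-x_j|^{1/2}.
\end{aligned}
$$
Since $w_j''\ge\mu_j$, the pair $(I,\mathbf x)$ would have been discarded, which is a contradiction.

Hence $\mathbf y=0$ and $|v_i|\le1$ for all $i$. Two vertices cannot differ in only one coordinate, so $\mathbf x=\mathbf x'$. Each label therefore belongs to at most $4^{m-1}$ remaining pairs. Summing over the $\mathcal O(H^{m-1})$ boxes proves the upper bound.

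For the lower bound, take $m-1$ disjoint copies of Construction 5.4 with $\alpha_l=0$, $\alpha_h=1$, and $d=1$, using $s/(m-1)$ in place of $s$. Let $Q_m$ be the average of the copies of $N$. For $j<m$, let $Q_j$ give weight $1/(m-1)$ to the $j$th copy of $P$. Its remaining mass lies on a separate interval that is always assigned to $j$.

On copy $j$, a classifier chooses a domain from the construction for label $j$ and assigns the complement to $m$. These choices are made separately on each copy, so $H\le C\ln s$. The weighted error splits into $m-1$ binary problems with freely variable pseudoprevalences $w_j/(w_j+w_m)$. Thus $V$ is the product of their vertex counts.

The derivation of Eq. (5.3) used only multinomial counts with the stated means, so it applies to each copy. For small $c_1$, any choice of one even-stage block from each copy produces an edge in every copy with probability at least $1/2$. Therefore $\mathbf EV\ge\frac12[(n-1)/2]^{m-1}$, where $n\ge cs^{1/3}$ is now the number of stages. ∎

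### 5.4. Level Sets and Convergence Revisited

Return to the setting of Theorem 5.3. Let $D_p^\star(q)=\{qP>(1-q)N\}$ be the optimal positive domain at test prevalence $q$. Let $\tilde D_p(q)$ be the domain trained at $\delta(q)$, with ties resolved as in Definition 3.2.

**Corollary 5.7 (Limit on the Rate of Convergence).** Let $\mu$ be a probability measure on $\Gamma$. Suppose that for some $\rho>0$,
$$
\mu(D_p^\star(q'))-\mu(D_p^\star(q))\ge\rho\,(q'-q)\qquad\text{whenever }q_0\le q<q'\le q_1 .
$$
Then
$$
\mathbf E\int_{q_0}^{q_1}\mu\big(\tilde D_p(q)\triangle D_p^\star(q)\big)\,{\rm d}q\ \ge\ \frac{c\,\rho\,(q_1-q_0)^2}{(H^2s_{\rm e})^{1/3}+H^5}.
$$

*Proof.* Apart from finitely many points, $\tilde D_p(q)$ is constant on each of at most $V$ intervals, whose lengths $\lambda_i$ sum to $q_1-q_0$. The integrand is at least $|\mu(\tilde D_p(q))-\mu(D_p^\star(q))|$. Its integral over the $i$th interval is therefore at least $\rho\lambda_i^2/4$. Since $\sum_i\lambda_i^2\ge(q_1-q_0)^2/V$, the result follows from Jensen's inequality and Theorem 5.3. ∎

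This limit applies even when the $\alpha_j$ are known and the model is designed with full knowledge of $P$ and $N$.

**Example 5.8 (Gaussian Populations).** The synthetic example of Ref. [1] has $\alpha_l=0.2$ and $\alpha_h=0.8$, so that $s_{\rm e}=0.36s$. Its log-likelihood ratio has a positive continuous density under $P$. Corollary 5.7 therefore applies with $\mu=P$ on every compact subinterval of $(0,1)$. The optimal boundaries are exactly quadratic, yet for large $s$ the trained quadratic family has integrated error at least a constant multiple of $(s\ln^2s)^{-1/3}$.

**Remark 5.9.** Collapse also has a computational benefit. The method of Eisner and Severance [12] finds all vertices of a binary problem using $\mathcal O(V)$ exact minimizations. For fixed VC dimension, the entire family can thus be computed with an expected $\mathcal O((s\ln^2s)^{1/3})$ minimizations and no grid in $\delta$.

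## 6. Discussion

### 6.1. Relation to Previous Works

For scalar cutoffs, the edges of the ROC convex hull correspond to the level sets of isotonic regression [13]. Dimitriadis et al. [14] and Rossellini et al. [6] bound their number for arbitrary binary data, obtaining the order $s^{2/3}$. Meyer and Woodroofe [7] obtain an expected $\mathcal O(s^{1/3})$ for monotone regression with Gaussian errors, and Groeneboom [8] studies the associated Brownian problem. Kim and Pollard [15] established cube-root asymptotics for related estimators under smoothness conditions. Theorems 5.3 and 5.6 require neither an ordering of the classifiers nor regularity of the distributions.

Proposition 4.5 belongs to the tradition of isolation lemmas [16, 17]. Recent relatives include bounds on stability radii for 0/1 optimization [18] and anti-concentration for differences of Gaussian maxima [19]. Those works treat a single objective with random weights or Gaussian noise. Here the only randomness is in integer sample counts, and the conclusion covers all minimizers in a window. Lemma 4.2 also resembles the Littlewood–Offord theorem for polytopes in Ref. [20], which bounds an absolute probability.

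Several ingredients are classical. Doubling the sample is the symmetrization method of Vapnik and Chervonenkis; see Ref. [11]. The bound on $\|\boldsymbol\pi\|$ is the level-one inequality [21]. The quantities $\psi_y$ come from Stein's method for the binomial distribution [22], and the labels in Theorem 5.6 discretize Minty's parameterization of a monotone map [23].

### 6.2. Limitations and Open Questions

We have not optimized the constants, so our bounds do not predict a numerical count for a few hundred samples. Nor do we claim that the term $H^5$ or the power $H^{19}$ is optimal. When binary models are measured by VC dimension instead of $H$, the leading terms of our upper and lower bounds differ by a factor of $(\ln s)^{2/3}$.

The homotopy method of Refs. [1, 2] minimizes a sum of errors subject to non-crossing constraints. If the separate minimizers are nested, they also solve the constrained problem. Otherwise the constraints couple different weights, and our monotonicity argument does not apply. Whether the cube-root law always holds for the constrained family remains open.

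Finally, Theorem 5.6 concerns weighted counts of errors. Correcting for impurity with three or more classes generally produces a loss with more than two values per sample. Identifying the analogue of $s_{\rm e}$ for a general prevalence matrix will require an extension of Lemma 4.2 to such losses.
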